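# RFMP: Toward Optimal Fair Message Passing under Topology Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair message passing (FMP) derives a graph neural network layer from an optimization problem that adds a softmax demographic parity penalty to graph smoothing. The problem is nonconvex, and it has not been known how well any algorithm can solve it. We show that the answer is set by sensitive homophily. Consider two classes, smoothness weight $\lambda$, and graphs in which a fraction $\epsilon\ge 1/2$ of each neighborhood shares the node's sensitive attribute. The best approximation ratio for the cost of debiasing is

$$\rho(\lambda,\epsilon)=\frac{(1+\lambda)\,\big(1+\lambda(1-\epsilon)\big)}{1+2\lambda(1-\epsilon)}.$$

A randomized message passing scheme attains this ratio up to a small additive error, and a polynomial-time algorithm comes arbitrarily close to it. No message passing scheme of small logarithmic depth does better, even with random features and $\sqrt n$ bits of global readout. Under the Small-Set Expansion Hypothesis, doing better is also NP-hard. Over all graphs and numbers of classes, the optimal ratio is $1+\lambda$. The FMP iteration itself has unbounded ratio.

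## 1. Introduction

Graph neural networks (GNNs) update each node from its neighbors. In social graphs, neighbors tend to share sensitive attributes, so aggregation can move demographic groups apart. Jiang et al. (2022; 2024) call this tendency *topology bias* and measure it by a sensitive homophily coefficient. Their remedy, FMP, unrolls a primal-dual iteration for an objective that combines smoothness with parity of the predicted probabilities.

The softmax makes this objective nonconvex. Kariotakis and Konar (2026) point out that FMP therefore comes with no optimality guarantee. They obtain a guarantee for a different, convex problem, which constrains the group means of the representations. This leaves open what can be achieved for the original objective, and whether topology bias affects the difficulty of removing bias as well as the amount of it. We ask: **how close can message passing, or any efficient algorithm, get to the FMP optimum at a given level of sensitive homophily?**

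We answer with matching upper and lower bounds. When predictions are confident, the cheapest route to parity changes a few of them decisively. A changed node that moves alone pays for all its edges. A tightly knit set of changed nodes pays almost nothing for its internal edges, but drags along its neighbors from the other group. The quotient of these two prices is $\rho(\lambda,\epsilon)$. Tightly knit sets are hard to select, and we show that nothing else in the problem is harder.

Our contributions are the following.

- **Limits.** The FMP iteration has no finite approximation ratio. The factor $\rho(\lambda,\epsilon)$ is an unconditional barrier for local schemes and for the Fenchel dual, and a conditional barrier for polynomial time (Theorems 1 and 2).
- **A matching scheme.** Randomized Fair Message Passing (RFMP) attains this factor, up to a small additive error, with a number of debiasing layers independent of the graph (Theorem 3).
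- **A matching algorithm.** A deterministic polynomial-time algorithm approaches the factor for every fairness weight, however large (Theorem 4).

## 2. Preliminaries

Let $\mathcal G$ be a simple graph on $n$ nodes with edge set $\mathcal E$, adjacency matrix $A$ and degrees $d_i$. Put $\hat A=A+I$, $\hat d_i=d_i+1$, $\tilde A_{ij}=\hat A_{ij}/(\hat d_i\hat d_j)^{1/2}$ and $\tilde L=I-\tilde A$. Then

$$z^\top\tilde Lz=\sum_{\{i,j\}\in\mathcal E}\big(z_i\hat d_i^{-1/2}-z_j\hat d_j^{-1/2}\big)^2,\qquad 0\preceq\tilde L\preceq 2I. \tag{1}$$

The sensitive attribute $s\in\{-1,1\}^n$ defines two nonempty groups of sizes $n_1,n_{-1}$, the smaller of which is $n_{\min}$. The row vector $\Delta$ has entries $\Delta_i=s_i/n_{s_i}$. There are $k\ge2$ classes, $X\in\mathbb R^{n\times k}$ holds the transformed features, and $SF$ is the row-wise softmax. We write $Z_i$ for row $i$ of $Z$, and $\|Z\|_M^2=\operatorname{tr}(Z^\top MZ)$ for $M\succeq0$. The Frobenius norm is $\|Z\|_F$.

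### 2.1 The FMP Objective and the Cost of Debiasing

For a smoothness weight $\lambda>0$ (called $\lambda_s$ by Jiang et al.) and a fairness weight $\lambda_f>0$, FMP aims to minimize

$$\underbrace{\tfrac{\lambda}{2}\operatorname{tr}(F^\top\tilde LF)+\tfrac12\|F-X\|_F^2}_{h_s(F)}+\lambda_f\|\Delta\,SF(F)\|_1. \tag{2}$$

Put $\Lambda=1+\lambda$ and $M=I+\lambda\tilde L$. Then $I\preceq M\preceq2\Lambda I$ and $M_{ii}\le\Lambda$. The minimizer of $h_s$ is $Y=M^{-1}X$, the output of personalized PageRank propagation (Klicpera et al., 2019). With $F=Y+Z$, the objective (2) equals $h_s(Y)+J(Z)$, where

$$J(Z)=\tfrac12\|Z\|_M^2+\lambda_f\|p(Z)\|_1,\qquad p(Z)=\Delta\,SF(Y+Z).$$

We call $J$ the *cost of debiasing* and write $J^*$ for its minimum. Since $h_s(Y)\ge0$, an approximation ratio for $J$ is also one for (2). The vector $p(Z)$ is a difference of two probability vectors, so $\|p\|_1\le2$, $\|p\|_2^2\le2$ and $J^*\le2\lambda_f$. The Fenchel dual value is

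$$D^*=\max_{\|u\|_\infty\le\lambda_f}\ \min_Z\ \Big\{\tfrac12\|Z\|_M^2+\langle u,p(Z)\rangle\Big\}\le J^*.$$

Let $\operatorname{clip}$ be the projection onto $[-\lambda_f,\lambda_f]^k$, and let $\nabla(F,u)$ be the gradient of $\langle u,\Delta\,SF(F)\rangle$ in $F$. With step sizes $\gamma,\beta$, one FMP layer maps $(F,u)$ to $(F^+,u^+)$ by

$$F_{agg}=\gamma X+(1-\gamma)\tilde AF,\quad u^+=\operatorname{clip}\big(u+\beta\Delta\,SF(F_{agg}-\gamma\nabla(F,u))\big),\quad F^+=F_{agg}-\gamma\nabla(F,u^+).$$

### 2.2 Local Homophily and Local Schemes

**Definition 1 (Local sensitive homophily).** Let $\epsilon_i$ be the fraction of nodes with attribute $s_i$ in the neighborhood of $i$, counting $i$ itself. The graph is *$\epsilon$-uniform* if every $\epsilon_i$ equals $\epsilon$.

In an $\epsilon$-uniform graph of average degree $\bar d>0$, the sensitive homophily coefficient of Jiang et al. is $\epsilon_{sens}=\epsilon-(1-\epsilon)/\bar d$.

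**Definition 2 (Local scheme).** In a local scheme of depth $T$, nodes receive i.i.d. random seeds and have no other identifiers. A bit string of prescribed length, which may be any function of the whole input and all seeds, is broadcast. Node $i$ computes $F_i$ from this string, the parameters $n_{\pm1},\lambda,\lambda_f$, and its $T$-hop neighborhood labeled by degrees, features, attributes and seeds.

This covers GNNs with random node features and adaptive finite-precision global pooling.

For a $d$-regular graph $G$, let $\Phi(S)$ be the number of edges leaving $S$ divided by $d|S|$. We use the Small-Set Expansion Hypothesis of Raghavendra and Steurer (2010), as stated by Austrin et al. (2011, Conjecture 2.16).

**Hypothesis (SSEH).** For every $\eta>0$ there is $\mu>0$ such that, given a regular graph $G$, the following cases are NP-hard to distinguish. *Yes:* some set $S$ of size $\mu|V(G)|$ has $\Phi(S)\le\eta$. *No:* every such set has $\Phi(S)\ge1-\eta$.

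## 3. Graph Topology Limits Debiasing

Fix rational numbers $\lambda>0$ and $\epsilon\in[1/2,1]$. Every instance in this section has two classes, groups of equal size and an $\epsilon$-uniform graph. We begin with FMP itself.

**Theorem 1.** *For every $R>0$ there is an instance on which FMP, started at $F=X$ with any dual vector and any step sizes, satisfies $J(F-Y)>RJ^*>0$ at every depth.*

This failure comes from treating indistinguishable nodes alike, which randomization can repair. The next theorem identifies a loss that randomization cannot repair.

**Theorem 2.** *Let $\rho=\rho(\lambda,\epsilon)$ and $\delta\in(0,1)$.*

*(a) There are $c>0$ and a sequence of instances with $n\to\infty$, bounded degrees, bounded features and $J^*=\Theta(\lambda_f)=\Theta(n)$ with the following property. Every local scheme with depth at most $c\log n$ and at most $\sqrt n$ broadcast bits satisfies $J(F-Y)\ge(1-\delta)\rho J^*$ with probability $1-o(1)$.*

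*(b) There are arbitrarily large instances with $J^*=\Theta(\lambda_f)=\Theta(n)$ and $J^*\ge(1-\delta)\rho D^*$.*

*(c) Under SSEH, approximating $J^*$ within the factor $(1-\delta)\rho$ is NP-hard.*

*For $\epsilon=1$ these instances have $h_s(Y)=0$, so the statements also hold for the full objective (2).*

Both theorems are proved in Appendix A. We make two observations.

- **Topology bias makes debiasing harder.** The ratio increases strictly with $\epsilon$, from $1+\lambda/2$ at $\epsilon=1/2$ to $1+\lambda$ at $\epsilon=1$. For $\lambda=10$ and $\epsilon=0.95$ it equals $8.25$.
- **The loss is linear in the smoothness weight.** An exact solver for the problem with $M$ replaced by $I$ has ratio at most $1+2\lambda$, because $I\preceq M\preceq(1+2\lambda)I$. Using the graph during debiasing improves this guarantee by a factor of less than four.

## 4. Randomized Fair Message Passing

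We now show that the barrier of Theorem 2 is attained.

### 4.1 The Optimization Framework

We treat two settings at once. Each specifies a matrix $P$ and a ratio $\rho\in[1,\Lambda]$.

**General setting.** The graph and $k$ are arbitrary. Take $P=\tilde L$ and $\rho=\Lambda$.

**Homophilous setting.** Here $k=2$ and $1/2\le\underline\epsilon\le\epsilon_i\le\bar\epsilon\le1$ for all $i$. Let $P$ be the matrix of the sum (1) restricted to same-group edges, with the original $\hat d_i$. Take

$$\rho=\frac{\Lambda}{\kappa},\qquad \kappa=1+\frac{\lambda(1-\bar\epsilon)}{1+\lambda(1-\underline\epsilon)}.$$

For $\underline\epsilon=\bar\epsilon=\epsilon$ this is $\rho(\lambda,\epsilon)$. The graph need not be regular.

In both settings $0\preceq P\preceq2I$. Define $N=\Lambda I+\lambda P$, so that $\Lambda I\preceq N\preceq3\Lambda I$. This matrix charges every node in advance for moving alone. The charge costs at most a factor $\rho$ (Appendix B).

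**Lemma 1.** *We have $M\preceq N$. For every $Z$ there is $Z'$ with $p(Z')=p(Z)$ and $\|Z'\|_N^2\le\rho\|Z\|_M^2$.*

**Convex relaxation.** Let $\pi=(\pi_1,\dots,\pi_n)$ be finitely supported laws for the rows of $Z$. Write $m=\mathbb EZ$, $V=\mathbb E\|Z-m\|_F^2$ and $p(\pi)=\mathbb E\,p(Z)$. These depend only on $\pi$. Define

$$Q(\pi)=\tfrac12\|m\|_N^2+\tfrac\Lambda2V+\lambda_f\|p(\pi)\|_1=\tfrac\lambda2\|m\|_P^2+\tfrac\Lambda2\,\mathbb E\|Z\|_F^2+\lambda_f\|p(\pi)\|_1. \tag{3}$$

The second expression shows that $Q$ is convex in $\pi$.

### 4.2 Algorithm for Randomized Fair Message Passing

RFMP first computes $Y$ and then runs $T\ge9$ debiasing layers. It starts from $W^1=0$ and $u^1=0$, with $\alpha=1/\sqrt T$ and $\beta=\lambda_f\sqrt{k/T}$:

$$\begin{cases}
H^t=-\frac{\lambda}{\Lambda}PW^t, & \text{Step 1}\\[2pt]
Z_i^t\in\arg\min_{z\in\mathbb R^k}\ \frac\Lambda2\|z-H_i^t\|_2^2+\Delta_i\langle u^t,SF(Y_i+z)\rangle, & \text{Step 2}\\[2pt]
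W^{t+1}=(1-\alpha)W^t+\alpha Z^t, & \text{Step 3}\\[2pt]
u^{t+1}=\operatorname{clip}\big(u^t+\beta\,p(Z^t)\big). & \text{Step 4}
\end{cases}$$

Finally, each node independently draws a uniform layer $t_i\in\{1,\dots,T\}$ and outputs $F_i=Y_i+Z_i^{t_i}$.

Step 1 is one sparse aggregation. Step 2 is a global minimization in $k$ variables at each node, and reduces to one variable when $k=2$. Step 4 has the form of FMP's dual update.

**Theorem 3.** *In either setting, RFMP satisfies*

$$\mathbb E\,J(F-Y)\le\rho D^*+\lambda_f\left(\frac{200+2\sqrt k}{\sqrt T}+\sqrt{\frac{2k}{n_{\min}}}\right).$$

*In particular, $D^*\le J^*\le\rho D^*+\lambda_f\sqrt{2k/n_{\min}}$.*

The additive error matters when $\lambda_f$ is much larger than $J^*$. A centralized rounding that preserves parity removes it.

**Theorem 4.** *Fix $k$ and $\delta\in(0,1]$. In either setting there is a deterministic algorithm that, given a rational instance and $\tau\in(0,1)$, returns $F$ with*

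$$J(F-Y)\le(1+\delta)\rho J^*+\tau.$$

*Its running time is polynomial in the input length and $\log(1/\tau)$.*

The proofs are in Appendices C and D.

### 4.3 RFMP Analysis

**Optimality.** When $\|X\|_F^2=O(\lambda_f)$, RFMP can be run as a local scheme with constant depth and a constant number of broadcast bits. The extra error is an arbitrarily small multiple of $\lambda_f$ (Appendix C). The instances of Theorem 2(a) lie in this regime and have $J^*=\Theta(\lambda_f)$. Thus Theorem 3 matches parts (a) and (b) of Theorem 2, and Theorem 4 matches part (c).

**Random graphs.** Consider the balanced random graph of Jiang et al. (2022) with $\epsilon_{sens}>1/2$ and average degree $\omega(\log n)$. By the Chernoff bound, all $\epsilon_i$ equal $\epsilon_{sens}+o(1)$ with high probability. For two classes, Theorems 3 and 4 then hold with $\rho=\rho(\lambda,\epsilon_{sens})+o(1)$.

**Scope.** The lower bounds are worst-case statements and use large constant logits. For $\epsilon<1/2$ or $k\ge3$ we prove the upper bound $1+\lambda$, but do not determine the dependence on homophily. The exponent in Theorem 4 depends on $k$ and $\delta$. We make no empirical claims.

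## 5. Related Works

**Fair propagation.** FMP (Jiang et al., 2022; 2024) builds on the view of aggregation as graph signal denoising (Ma et al., 2021). The closest guarantee is that of FairProp (Kariotakis and Konar, 2026), which converges linearly for its convex problem. We know of no earlier approximation guarantee or hardness result for (2).

**Relaxation and rounding.** Separable nonconvex problems with few constraints have small duality gaps (Aubin and Ekeland, 1976; Udell and Boyd, 2016). Theorems 2(b) and 3 quantify how graph coupling changes this. Playing best responses against online gradient ascent (Zinkevich, 2003) follows the game-based approach to fairness constraints of Agarwal et al. (2018) and Cotter et al. (2019). Convexifying a quadratic by a diagonal shift and rounding independently appears in Skutella (2001). Theorem 4 adapts pipage rounding (Ageev and Sviridenko, 2004) and the guessing of large items (Frieze and Clarke, 1984).

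**Lower bounds.** Locality barriers for GNNs were proved for other problems by Loukas (2020) and Gamarnik (2023). That local statistics miss a decomposition into disjoint expanders is familiar from graph limit theory (Hatami et al., 2014). Lin et al. (2026) use a form of SSEH to obtain a condition-number barrier for sparse least squares.

## 6. Conclusion

Sensitive homophily was introduced to explain why aggregation amplifies bias. It also determines how well the FMP objective can remove that bias. For two classes and uniform homophily $\epsilon\ge1/2$, the single quantity $\rho(\lambda,\epsilon)$ is the optimal ratio for local schemes, the asymptotic worst-case duality gap and, under SSEH, the threshold for polynomial-time approximation.

## Appendix A. Proof of Theorems 1 and 2

For two classes, let $y$ and $z$ be the first column minus the second column of $Y$ and $Z$, respectively. Let $\sigma$ be the logistic function and $g(z)=\sum_i\Delta_i\sigma(y_i+z_i)$. Then

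$$p(Z)=(g(z),-g(z)),\qquad \|Z\|_M^2\ge\tfrac12z^\top Mz, \tag{4}$$

with equality when $Z=(z/2,-z/2)$.

### A.1 The Construction

Write $\epsilon=a/(a+b)$ with integers $a\ge1$ and $0\le b\le a$. The gadget $\Gamma$ consists of two $a$-cliques, one per group, joined by a $b$-regular bipartite graph.

Take a regular graph $G$ on $\nu$ vertices and an integer $1\le K\le\nu$. Let $G'$ be $G$ together with $K$ new isolated vertices. Define $\mathcal G$ by $\hat A=\hat A_{G'}\otimes\hat A_\Gamma$, with attributes inherited from $\Gamma$. Thus one gadget lies over each vertex of $G'$. The graph is $\epsilon$-uniform, has $n=2a(\nu+K)$ nodes, and satisfies $\tilde A=\tilde A_{G'}\otimes\tilde A_\Gamma$.

For rational $\xi\in(0,1/10)$ and $C\ge\Lambda$, set

$$\theta=\Big\lceil\ln\frac{2C(\nu+K)}{\xi^2K}\Big\rceil,\quad B=\frac\theta\xi,\quad B'=\frac{2CB}{\xi},\quad \lambda_f=\frac{a(\nu+K)CB^2}{8\xi}.$$

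Then $ne^{-\theta}\le\xi^2aK/C$. Assign logits as follows.

- Nodes of group $+1$ over $G$ are called *active* and have $y_i=-B$.
- The $aK$ nodes of group $-1$ over the new vertices have $y_i=B'$.
- All other nodes have $y_i=-B'$.

Put $Y=(y/2,-y/2)$ and $X=MY$. Every component is regular, so $X$ is rational. If $\epsilon=1$, then $y$ is constant on components, so $X=Y$ and $h_s(Y)=0$.

Normalize the cost as $\hat J=4J/(aKB^2)$, and likewise $\hat J^*$ and $\hat D^*$. By (4),

$$\hat J(Z)\ge\frac{z^\top Mz}{aKB^2}+\frac{C}{\xi aK}\Big|\sum_is_i\sigma(y_i+z_i)\Big|, \tag{5}$$

with equality when $Z=(z/2,-z/2)$. Let $\omega=\lambda(1-\epsilon)$ and $\kappa=1+\omega/(1+\omega)$, so that $\rho(\lambda,\epsilon)=\Lambda/\kappa$.

**Lemma 2.** *For every $S\subseteq V(G)$ of size $K$, we have $\hat J^*\le(1+4\xi)(\kappa+2\lambda\Phi(S))$. Moreover, $\hat D^*\le(1+4\xi)\kappa$.*

*Proof.* Define $\psi$ on $\Gamma$ to be $1$ on group $+1$ and $t=\omega/(1+\omega)$ on group $-1$. The gadget has $ab$ cross-group edges, each of weight $1/(a+b)$. Hence

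$$\psi^\top(\Lambda I-\lambda\tilde A_\Gamma)\psi=a\big(1+t^2+\omega(1-t)^2\big)=a\kappa,\qquad 0\le\psi^\top\tilde A_\Gamma\psi\le2a.$$

Take $z=(1+\xi)B\,\mathbf 1_S\otimes\psi$. Since $\mathbf 1_S^\top\tilde A_G\mathbf 1_S\ge(1-\Phi(S))K$, the first term of (5) is at most $(1+\xi)^2(\kappa+2\lambda\Phi(S))$.

Every entry of $y+z$ has absolute value at least $\theta$, and each group has exactly $aK$ positive entries. So the sum in (5) is at most $ne^{-\theta}$ in absolute value, and the second term is at most $\xi$. This proves the first claim.

For the second, let $z=(1+\xi)B\,\mathbf 1_{V(G)}\otimes\psi$ with probability $K/\nu$, and $z=0$ otherwise. The first term of (5) has mean $(1+\xi)^2\kappa$. Each group has $aK$ positive entries in expectation, so $|\mathbb E\sum_is_i\sigma(y_i+z_i)|\le ne^{-\theta}$. Bounding the minimum in the definition of $D^*$ by this expectation gives $\hat D^*\le(1+\xi)^2\kappa+\xi$. ∎

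Given $Z$, let $U\subseteq V(G)$ be the set of vertices whose gadget contains a node with $z_i\ge\xi B$. Let $\mathcal S$ be the set of active nodes with $z_i\ge(1-\xi)B$. Put $r=aC/\xi^2$.

**Lemma 3.** *If $\hat J(Z)\le C$, then $|U|\le rK$ and $|\mathcal S|\ge(1-3\xi)aK$. If in addition*

$$\mathbf 1_U^\top\tilde A_G\mathbf 1_U\le\xi K, \tag{6}$$

*then $\hat J(Z)\ge(1-8\xi)\Lambda$.*

*Proof.* By (5), $\|z\|_2^2\le CaKB^2$. This gives $|U|\le rK$, and shows that at most $\xi aK$ nodes have $|z_i|\ge B'/2$.

At every other inactive node, $y_i+z_i$ has the sign of $y_i$ and absolute value at least $\theta$. At every active node outside $\mathcal S$, we have $y_i+z_i<-\theta$. Together with (5), this yields

$$-\xi aK\le\sum_is_i\sigma(y_i+z_i)\le|\mathcal S|-aK+\xi aK+ne^{-\theta}.$$

Thus $|\mathcal S|\ge(1-3\xi)aK$.

The rows of $\tilde A$ sum to one, and $\mathcal S$ lies over $U$. The total $\tilde A$-weight from $\mathcal S$ to nodes over $U$ is at most $a\,\mathbf 1_U^\top\tilde A_G\mathbf 1_U\le\xi aK$. So edges of total weight at least $(1-4\xi)aK$ join $\mathcal S$ to nodes with $z_j<\xi B$. Across each of them, $z$ drops by at least $(1-2\xi)B$. By (1),

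$$z^\top Mz=\|z\|_2^2+\lambda z^\top\tilde Lz\ge(1-2\xi)^2(1-4\xi)\Lambda\,aKB^2\ge(1-8\xi)\Lambda\,aKB^2.\qquad∎$$

The bound on $|\mathcal S|$ gives $\hat J^*\ge(1-3\xi)(1-\xi)^2\ge1/2$. Hence, when $\xi$, $C$ and $\nu/K$ are fixed, the features are bounded and $J^*=\Theta(\lambda_f)=\Theta(n)$.

### A.2 Proof of Theorem 1

Take $\xi=1/20$, $K=1$, and $G$ complete with $\nu\ge4C$. Divide the nodes into four types, according to their group and whether they lie over $G$. Multiplication by $\tilde A$ preserves the matrices whose rows are constant on types, and both $Y$ and $X$ are such matrices. Row $i$ of $\nabla(F,u)$ depends only on $F_i$, $\Delta_i$ and $u$. So every FMP iterate is constant on types.

If an iterate had $\hat J\le C$, then $\mathcal S$ would be nonempty by Lemma 3 and would therefore contain all active nodes. This would give $\hat J\ge(1-\xi)^2\nu>C$, a contradiction. Thus $\hat J>C$ at every depth, while $\hat J^*\le(1+4\xi)(\kappa+2\lambda)$ by Lemma 2. Choose $C$ large. ∎

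### A.3 Proof of Theorem 2

Take $C=\Lambda$ and $\xi<\delta/14$. In each part we compare a lower bound $(1-8\xi)\Lambda$ with an upper bound of at most $(1+6\xi)\kappa$. Their quotient exceeds $(1-\delta)\rho$. To prove the lower bound for a given $Z$, we may assume $\hat J(Z)\le\Lambda$. Then $|U|\le rK$, and it suffices to verify (6).

**(a)** Put $\eta=\xi/(2r)$ and $q=\lceil2r/\eta\rceil$. For infinitely many $d$ there are arbitrarily large $d$-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$ (Lubotzky et al., 1988). Fix $d$ so large that such a graph $G_0$ has second eigenvalue of $\tilde A_{G_0}$ at most $\eta$. Let $K=|V(G_0)|$, and let $G$ consist of $q$ disjoint copies of $G_0$. Taking $S$ to be one copy gives $\hat J^*\le(1+4\xi)\kappa$.

Let $c=1/(8\ln(d+1))$, and consider a scheme of depth $T\le c\ln n$. First run it with a fixed string in place of the broadcast. Let $U_j$ be the part of $U$ in copy $j$. The variables $|U_j|$ have the same distribution. Each depends on $2aK$ independent seeds, and changing one seed changes it by at most $(d+1)^T\le n^{1/8}$. The bounded differences inequality (McDiarmid, 1989) gives

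$$\mathbb P\Big(\big||U_j|-\mathbb E|U_j|\big|>\frac{\eta K}4\Big)\le2\exp\Big(-\frac{2(\eta K/4)^2}{2aK\,n^{1/4}}\Big)=e^{-\Omega(n^{3/4})}.$$

Take a union bound over the $q$ copies and the at most $2^{\sqrt n}$ strings. With probability $1-o(1)$, the sizes $|U_j|$ differ by at most $\eta K/2$ for every string, including the one actually broadcast.

On this event, $|U|\le rK$ implies $|U_j|\le rK/q+\eta K/2\le\eta K$. Splitting each $\mathbf 1_{U_j}$ into its constant and orthogonal parts, we obtain

$$\mathbf 1_U^\top\tilde A_G\mathbf 1_U\le\sum_j\Big(\frac{|U_j|^2}{K}+\eta|U_j|\Big)\le2\eta rK=\xi K.$$

**(b)** Let $G$ be complete with $\nu=\lceil r^2/\xi\rceil K$. Then $\mathbf 1_U^\top\tilde A_G\mathbf 1_U=|U|^2/\nu\le\xi K$, so $\hat J^*\ge(1-8\xi)\Lambda$. Lemma 2 gives $\hat D^*\le(1+4\xi)\kappa$.

**(c)** Take $\eta=\min\{\xi/(4r^2),\xi/(2\lambda)\}$. Let $G$ be a $d$-regular SSEH instance, with $K=\mu\nu$, which we may assume is at least $2$. The construction takes polynomial time. In the Yes case, Lemma 2 gives $\hat J^*\le(1+4\xi)(\kappa+\xi)\le(1+6\xi)\kappa$.

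In the No case, $\mathbf 1_S^\top A_G\mathbf 1_S\le\eta dK$ whenever $|S|\le K$. For $K\le|U|\le rK$, averaging over the $K$-subsets of $U$ gives

$$\mathbf 1_U^\top A_G\mathbf 1_U\le\frac{|U|(|U|-1)}{K(K-1)}\,\eta dK\le2r^2\eta dK.$$

The final bound therefore holds whenever $|U|\le rK$.

To control the self-loops, form a $K$-set from whole components and one connected piece. All but at most one of its vertices have a neighbor in it. Thus $K-1\le\eta dK$, and so $1/d\le2\eta$. Consequently

$$\mathbf 1_U^\top\tilde A_G\mathbf 1_U\le2r^2\eta K+2\eta rK\le\xi K,$$

and $\hat J^*\ge(1-8\xi)\Lambda$. ∎

## Appendix B. Proof of Lemma 1

In the general setting, $M\preceq N=M+\lambda I\preceq\Lambda M$, and we take $Z'=Z$.

In the homophilous setting, write $\zeta_i=z_i\hat d_i^{-1/2}$ and let $\mathcal E_\times$ be the set of cross-group edges. Node $i$ lies on $(1-\epsilon_i)\hat d_i\le\hat d_i/2$ of them. Therefore

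$$z^\top(N-M)z=\lambda\Big(\sum_i\hat d_i\zeta_i^2-\sum_{\{i,j\}\in\mathcal E_\times}(\zeta_i-\zeta_j)^2\Big)\ge0.$$

Now use the notation of (4), and suppose $g(z)\ge g(0)$. The other case is the same with $s$ replaced by $-s$. Let $\bar z_i=z_i$ if $s_iz_i>0$, and $\bar z_i=0$ otherwise. Then $g(\bar z)\ge g(z)\ge g(0)$, so $g(t\bar z)=g(z)$ for some $t\in[0,1]$. Take $Z'=(t\bar z/2,-t\bar z/2)$. By (4), it remains to show $\bar z^\top N\bar z\le\rho\,z^\top Mz$.

Both ends of a same-group edge undergo the same truncation, which is 1-Lipschitz and commutes with positive scaling. Hence $\bar z^\top P\bar z\le z^\top Pz$. We claim also that

$$\|z\|_2^2+\lambda\sum_{\{i,j\}\in\mathcal E_\times}(\zeta_i-\zeta_j)^2\ge\kappa\|\bar z\|_2^2. \tag{7}$$

This is clear if $\bar\epsilon=1$, when $\kappa=1$. Otherwise put $\mu_i=1/(1-\epsilon_i)$ and $\bar\zeta_i=\bar z_i\hat d_i^{-1/2}$. Sharing $z_i^2$ and $\bar z_i^2$ equally among the cross-group edges at $i$ reduces (7) to the following inequality for each such edge:

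$$\mu_i\zeta_i^2+\mu_j\zeta_j^2+\lambda(\zeta_i-\zeta_j)^2\ge\kappa\big(\mu_i\bar\zeta_i^2+\mu_j\bar\zeta_j^2\big).$$

There are three cases.

- If $\bar\zeta_i=\bar\zeta_j=0$, the inequality is trivial.
- If both are nonzero, they have opposite signs, so $(\zeta_i-\zeta_j)^2\ge\zeta_i^2+\zeta_j^2$. It then suffices that $1+\lambda/\mu_i$ and $1+\lambda/\mu_j$ are at least $1+\lambda(1-\bar\epsilon)\ge\kappa$.
- If only one is nonzero, say $\bar\zeta_i$, minimizing the left side over $\zeta_j$ gives

$$\mu_i\zeta_i^2\Big(1+\frac{\lambda(1-\epsilon_i)}{1+\lambda(1-\epsilon_j)}\Big)\ge\kappa\mu_i\zeta_i^2.$$

This proves (7). Since $\kappa\le\Lambda$, we conclude that

$$z^\top Mz\ge\kappa\|\bar z\|_2^2+\lambda\bar z^\top P\bar z\ge\frac\kappa\Lambda\,\bar z^\top N\bar z.\qquad∎$$

## Appendix C. Proof of Theorem 3

Define

$$\mathcal L(Z;W,u)=\tfrac\Lambda2\|Z\|_F^2+\lambda\langle PW,Z\rangle-\tfrac\lambda2\|W\|_P^2+\langle u,p(Z)\rangle=\tfrac12\|Z\|_N^2-\tfrac\lambda2\|Z-W\|_P^2+\langle u,p(Z)\rangle.$$

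**Each layer.** The first expression separates over nodes, and Steps 1 and 2 minimize it at $(W^t,u^t)$. The second expression, Lemma 1 and $\rho\ge1$ give

$$\mathcal L(Z^t;W^t,u^t)\le\rho\min_Z\Big\{\tfrac12\|Z\|_M^2+\langle u^t/\rho,p(Z)\rangle\Big\}\le\rho D^*. \tag{8}$$

**Boundedness.** Comparing $Z^t$ with $H^t$ in Step 2 gives $\|Z^t-H^t\|_F\le R$, where $R^2=8\lambda_f/\Lambda$. Moreover,

$$W^{t+1}=\Big((1-\alpha)I-\frac{\alpha\lambda}{\Lambda}P\Big)W^t+\alpha(Z^t-H^t).$$

Since $\alpha\le1/3$, the matrix in parentheses has its spectrum in $[0,1-\alpha]$. By induction $\|W^t\|_F\le R$, and so $\|Z^t\|_F\le3R$.

**Averaging.** Let $\pi_i$ be the empirical law of $Z_i^1,\dots,Z_i^T$, let $m$ be the mean matrix, and put $\bar u=\lambda_f\operatorname{sign}p(\pi)$. By (3), $Q(\pi)=\frac1T\sum_t\mathcal L(Z^t;m,\bar u)$. Concavity in $(W,u)$ gives

$$\mathcal L(Z^t;m,\bar u)-\mathcal L(Z^t;W^t,u^t)\le\lambda\langle P(Z^t-W^t),m-W^t\rangle+\langle p(Z^t),\bar u-u^t\rangle.$$

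Expanding $\|W^{t+1}-m\|_P^2$ and telescoping, the first terms on the right sum to at most

$$\lambda\Big(\frac{\|m\|_P^2}{2\alpha}+\frac\alpha2\sum_t\|Z^t-W^t\|_P^2\Big)\le\lambda(9+16)R^2\sqrt T\le200\lambda_f\sqrt T.$$

Clipping does not increase the distance to $\bar u$. So in the same way the second terms sum to at most $k\lambda_f^2/(2\beta)+\beta T\le2\lambda_f\sqrt{kT}$. With (8),

$$Q(\pi)\le\rho D^*+\lambda_f\,\frac{200+2\sqrt k}{\sqrt T}.$$

**Sampling.** The rows of $Z=F-Y$ are independent with laws $\pi_i$. Therefore

$$\mathbb E\|Z\|_M^2=\|m\|_M^2+\sum_iM_{ii}\,\mathbb E\|Z_i-m_i\|_2^2\le\|m\|_N^2+\Lambda V.$$

Independence also gives $\mathbb E\|p(Z)-p(\pi)\|_2^2\le\sum_i\Delta_i^2\le2/n_{\min}$. Hence $\mathbb EJ(Z)\le Q(\pi)+\lambda_f\sqrt{2k/n_{\min}}$, which proves the first claim. Letting $T\to\infty$ proves the second. ∎

**Local implementation.** Start from $\hat Y=0$ and apply $\hat Y\leftarrow(X+\lambda\tilde A\hat Y)/\Lambda$ for $T_0$ steps. Then

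$$\|\hat Y-Y\|_M\le\sqrt{2\Lambda}\,e^{-T_0/\Lambda}\|X\|_F.$$

Replacing $Y$ by $\hat Y$ changes the square root of the cost of any output $F$ by at most this amount. Recall that $J^*\le2\lambda_f$. So when $\|X\|_F^2=O(\lambda_f)$, a constant $T_0$ preserves Theorem 3, with $J^*$ in place of $D^*$, up to any prescribed positive multiple of $\lambda_f$.

In Step 2 we may also use a rounding of $u^t$ that lies in $[-\lambda_f,\lambda_f]^k$ and is accurate to $\lambda_f/T$ in each coordinate. This adds at most $2\lambda_f/T$ to (8) and needs $O(kT\log T)$ broadcast bits in total.

## Appendix D. Proof of Theorem 4

The first lemma converts between points and distributions without changing parity.

**Lemma 4.** *For every axis-parallel box $\mathcal B\subset\mathbb R^k$ and every $y\in\mathbb R^k$, the set $SF(y+\mathcal B)$ is the convex hull of the images of the vertices of $\mathcal B$.*

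*Proof.* The coordinatewise exponential maps $y+\mathcal B$ onto a box in the positive orthant, sending vertices to vertices. The cone over this box is convex and is generated by its vertices. Its intersection with the probability simplex is $SF(y+\mathcal B)$. ∎

Explicitly, for points $z_j\in\mathcal B$, the convex combination $\sum_jc_jSF(y+z_j)$ equals $SF(y+z)$ with $z=\log\sum_jw_je^{z_j}\in\mathcal B$. Here the weights $w_j\propto c_j/\|e^{y+z_j}\|_1$ sum to one.

**Lemma 5.** *Let $1/\eta$ be a positive integer and $\ell=k(1+1/\eta)$. Every $\pi$ can be transformed into $\pi'$ such that no support grows, fewer than $\ell$ of the $\pi_i'$ have more than one atom, and $p(\pi')=p(\pi)$. The mean $m'$ of $\pi'$ satisfies*

$$\tfrac12\|m'\|_M^2+\lambda_f\|p(\pi')\|_1\le(1+\eta)Q(\pi).$$

*Proof.* Consider the potential $\Psi(\pi)=\|m\|_M^2+(1+\eta)\Lambda V$. Suppose $\ell$ nodes each have two distinct atoms $v_i,v_i'$. For $x\in\mathbb R^\ell$, move mass $x_i$ from $v_i'$ to $v_i$. The mean changes by the matrix $E(x)$ whose rows are $x_i(v_i-v_i')$ at these nodes and zero elsewhere.

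Since $V=\mathbb E\|Z\|_F^2-\|m\|_F^2$, the potential is quadratic in $x$, with quadratic part

$$\|E(x)\|_M^2-(1+\eta)\Lambda\|E(x)\|_F^2.$$

Equip $\mathbb R^\ell$ with the Euclidean norm $\|E(x)\|_F$. Relative to this norm, the positive semidefinite form $\|E(x)\|_M^2$ has trace $\sum_iM_{ii}\le\Lambda\ell$, the sum being over the chosen nodes.

The directions that preserve $p(\pi)$ form a subspace of dimension at least $\ell-k$. Any orthogonal basis of this subspace therefore contains a vector with Rayleigh quotient at most $\Lambda\ell/(\ell-k)=(1+\eta)\Lambda$. Along that vector $\Psi$ is concave. At one endpoint of the feasible segment, $\Psi$ has not increased and an atom has disappeared.

Repeat until fewer than $\ell$ nodes have two or more atoms. Then $\|m'\|_M^2\le\Psi(\pi')\le\Psi(\pi)$, and the claim follows from $M\preceq N$ and (3). ∎

**The algorithm.** Put $\eta=1/\lceil120/\delta\rceil$, $\ell=k(1+1/\eta)$ and $h=\lceil\sqrt{k\ell}/\eta\rceil$. Let $R_0$ be the largest power of two with $\Lambda R_0^2\le\tau$.

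Try $R=R_0,2R_0,4R_0,\dots$ up to the first value that is at least $2\sqrt{\lambda_f}$. For each $R$, try every $O\in\mathbb Z^{n\times k}$ with $\|O\|_F\le2h$. There are at most $(2nk+1)^{4h^2}$ such matrices. With $w=R/h$, do the following.

1. Give node $i$ the box $\mathcal B_i=wO_i+[-w/2,w/2]^k$, divided into cells of side $w/n$.
2. Minimize $Q$ over laws $\pi_i$ supported on the cell vertices. This is a convex quadratic program of polynomial size.
3. Apply Lemma 5 to the minimizer $\pi$, obtaining $\pi'$.
4. If $\pi_i'$ is a point mass, let $Z_i$ be its atom. Otherwise use Lemma 4 to choose $Z_i\in\mathcal B_i$ with $SF(Y_i+Z_i)=\mathbb E_{z\sim\pi_i'}SF(Y_i+z)$.

Return $Y+Z$ for the best candidate $Z$.

**The ratio.** Apply Lemma 1 to a minimizer of $J$. This gives $Z^\circ$ with

$$\tfrac12\|Z^\circ\|_N^2+\lambda_f\|p(Z^\circ)\|_1\le\rho J^*.$$

In particular, $\Lambda\|Z^\circ\|_F^2\le2\rho J^*\le4\Lambda\lambda_f$. Consider the first $R\ge\|Z^\circ\|_F$ in the list. It satisfies $\Lambda R^2\le8\rho J^*+\tau$. Let $O$ be the nearest-integer rounding of $Z^\circ/w$. Then $\|O\|_F\le2\|Z^\circ\|_F/w\le2h$, and $Z_i^\circ\in\mathcal B_i$ for all $i$.

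By Lemma 4, there are laws $\pi_i^\circ$ on the vertices of the cell containing $Z_i^\circ$ such that $p(\pi^\circ)=p(Z^\circ)$. Every matrix drawn from $\pi^\circ$ is within Frobenius distance $\sqrt k\,w\le\eta R$ of $Z^\circ$.

Jensen's inequality bounds the first two terms of (3) by $\frac12\mathbb E\|Z\|_N^2$. Using $N\preceq3\Lambda I$ and $(x+x')^2\le(1+\eta)x^2+2x'^2/\eta$, we get

$$Q(\pi)\le Q(\pi^\circ)\le(1+\eta)\rho J^*+3\eta\Lambda R^2.$$

The candidate $Z$ satisfies $p(Z)=p(\pi')$ and $\|Z-m'\|_F\le\sqrt{k\ell}\,w\le\eta R$. By Lemma 5 and $M\preceq2\Lambda I$,

$$J(Z)\le(1+\eta)^2Q(\pi)+2\eta\Lambda R^2\le(1+\eta)^3\rho J^*+14\eta\Lambda R^2\le(1+119\eta)\rho J^*+\frac\tau2.$$

Finally, $119\eta\le\delta$.

**Precision.** Compute $Y$, the softmax values and the final logarithms to polynomially many bits. Round the factors $\hat d_i^{-1/2}$ in (1) downward. This keeps $M$ and $P$ positive semidefinite and keeps $M_{ii}\le\Lambda$. All matrices $Z$ considered have norm $O(R\sqrt{nk})$, so polynomial precision makes the total resulting error less than $\tau/2$.

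Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). Lemma 5 takes at most one step per atom. Its directions depend on the chosen atoms but not on their masses, so each step adds only polynomially many bits to a common denominator. The total running time is therefore polynomial. ∎
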